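# Accountable Off-Policy Evaluation With One Scalar Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample confidence bounds for off-policy evaluation of Feng, Ren, Tang and Liu (2020). Their validity rests on a tail bound for the kernel Bellman statistics of the true Q-function. Earlier proofs of this bound either average over all permutations of the data or use a concentration theorem for Hilbert-space martingales. We show that neither is needed. When its terms are grouped by their later index, the kernel Bellman U-statistic is an average of $n$ bounded real variables minus their conditional means, so the ordinary Hoeffding–Azuma inequality applies directly. This proves the original theorem in a few lines, with a smaller constant, for odd as well as even sample sizes, and for adaptively collected data.

## 1. Introduction

Off-policy evaluation (OPE) asks for the expected reward $\eta^\pi$ of a target policy when the available transitions were produced by other, possibly unknown, policies. Such data may say little about the target, so a useful answer should come with an error bar.

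Feng et al. (2020) obtain one by optimization. They keep every candidate Q-function whose empirical kernel Bellman loss is below an explicit threshold, and report the largest and smallest rewards that these candidates predict. Their main theorem says that the resulting bounds hold with probability $1-2\delta$, provided that the candidate class contains the true function $Q^\pi$. The work lies in showing that $Q^\pi$ passes the threshold. Its loss is a sum of about $n^2$ dependent terms, and this sum has been handled in two ways:

- *Pairing and symmetrization.* The original proof splits the sample into disjoint pairs and applies Azuma's bound to the pairs. It then recovers the full statistic by averaging over all $n!$ permutations and applying Jensen's inequality to the moment generating function. This takes $n$ even and needs a data model that survives reordering.
- *Vector-valued concentration.* Feng et al. (2021) embed the residuals in a reproducing kernel Hilbert space (RKHS) and invoke Pinelis's dimension-free martingale inequality. This gives a better rate, but the quadratic structure is dealt with inside the cited theorem.

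**Our Proof** We leave the data in their original order and collect the terms that pair sample $k$ with its predecessors. Their sum is the $k$-th Bellman residual times a weight that is known before the $k$-th outcome is seen. The loss then has the same form as the Monte Carlo error in the estimate of the reward, and one scalar inequality controls both. The proof has no pairing, symmetrization or Hilbert space, and it does not use positive definiteness of the kernel.

**Scope** We prove the confidence guarantee of Feng et al. (2020), that is, their Proposition 4.1 with its explicit thresholds. We also prove the concentration bounds at $Q^\pi$ on which it rests, including their non-i.i.d. Theorem A.2. That paper additionally quotes Hoeffding's classical i.i.d. inequality for $Q\neq Q^\pi$ and studies numerical approximations of the optimization. The guarantee uses neither, and we do not revisit them. As a supplement, we recover the explicit $O(1/n)$ threshold of Feng et al. (2021), again by a scalar argument.

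## 2. Related Work

Early high-confidence bounds for OPE used importance sampling (Thomas et al., 2015). The kernel Bellman loss is due to Feng et al. (2019). The variational bounds, and the observation that the Bellman equation can replace independence, are due to Feng et al. (2020). Their pairing argument follows Hoeffding (1963).

The closest later work is Feng et al. (2021), from which we take the sequential data assumption. The vector inequality used there is proved in Pinelis (1994, Theorem 3.5) through a differential inequality for the hyperbolic cosine of the norm. Juškevičius and Šileikis (2026) give another proof, by comparing a vector martingale with a Rademacher sum. Our argument needs no vector inequality.

Writing a degenerate U-statistic as a martingale in its later index is a classical device. It underlies the central limit theorem of Hall (1984) and is the starting point of the Bernstein-type inequalities of Houdré and Reynaud-Bouret (2003) and Duchemin et al. (2020). Our contribution is the observation that this step, with the crudest bound on the increments, already proves the OPE theorem with its stated constants.

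The supplementary argument in Appendix B uses a recursion between moment generating functions at slightly different parameters. This technique is familiar from stochastic optimization (Harvey et al., 2019; Liu et al., 2023), and the potential resembles the normal mixture of Robbins (1970).

## 3. Kernel Bellman Statistics and Their Concentration

We first fix the setting and recall the two statistics, and then prove their tail bounds.

### 3.1 Preliminary

Consider a Markov decision process with transition law $\mathcal P$, mean reward $r$, initial distribution $\mu_0$ and discount factor $\gamma\in(0,1)$. Write $x=(s,a)$ for a state-action pair. For a target policy $\pi$, set

$$
Q^\pi(x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(x_t)\,\Big|\,x_0=x\Big],\qquad
\eta(Q)=\mathbb E_{x\sim\mu_0\times\pi}[Q(x)],\qquad
\eta^\pi=\eta(Q^\pi).
$$

Splitting off the first reward gives the Bellman equation

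$$
Q^\pi(x)=r(x)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|x),\,a'\sim\pi(\cdot|s')}[Q^\pi(s',a')].
$$

The data are $n\ge2$ transitions $\tau_k=(x_k,r_k,s_k')$. Let $\mathcal G_{k-1}=\sigma(\tau_1,\dots,\tau_{k-1},x_k)$ be the information available just before the $k$-th outcome, and let $\mathcal G_n=\sigma(\tau_1,\dots,\tau_n)$.

**Assumption 3.1.** *The mean rewards and the observed rewards are bounded in absolute value by $r_{\max}>0$. Given $\mathcal G_{k-1}$, the reward $r_k$ has mean $r(x_k)$ and the state $s_k'$ has law $\mathcal P(\cdot\,|\,x_k)$.*

The assumption places no restriction on how $x_k$ is chosen from the past. It holds for i.i.d. transitions and for trajectories of arbitrary behavior policies.

It also holds in the non-i.i.d. model of Feng et al. (2020), where $x_1,\dots,x_n$ have any joint law and the outcomes are drawn independently given all of them. There the two conditional properties hold given $\sigma(x_1,\dots,x_n,\tau_1,\dots,\tau_{k-1})$, and they pass to the smaller field $\mathcal G_{k-1}$ by the tower property.

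### 3.2 Kernel Bellman Statistics

Fix a symmetric kernel $K$ on state-action pairs with $|K|\le K_{\max}$, where $K_{\max}>0$. For a function $Q$, define

$$
\hat{\mathcal R}_\pi Q(x_k)=r_k+\gamma\,\mathbb E_{a'\sim\pi(\cdot|s_k')}[Q(s_k',a')]-Q(x_k),
$$

$$
\ell_{\pi,Q}(\tau_i,\tau_j)=\hat{\mathcal R}_\pi Q(x_i)\,K(x_i,x_j)\,\hat{\mathcal R}_\pi Q(x_j).
$$

The kernel Bellman U- and V-statistics are

$$
\hat L^U_K(Q)=\frac1{n(n-1)}\sum_{i\ne j}\ell_{\pi,Q}(\tau_i,\tau_j),\qquad
\hat L^V_K(Q)=\frac1{n^2}\sum_{i,j}\ell_{\pi,Q}(\tau_i,\tau_j).
$$

We use the same constants as Feng et al. (2020):

$$
Q_{\max}=\frac{r_{\max}}{1-\gamma},\qquad \ell_{\max}=4K_{\max}Q_{\max}^2 .
$$

Denote the Bellman target and the residual of the true Q-function by

$$
y_k=r_k+\gamma\,\mathbb E_{a'\sim\pi(\cdot|s_k')}[Q^\pi(s_k',a')],\qquad
\varepsilon_k=y_k-Q^\pi(x_k).
$$

The geometric series gives $|Q^\pi|\le Q_{\max}$, and $r_{\max}+\gamma Q_{\max}=Q_{\max}$. Together with Assumption 3.1 and the Bellman equation, this yields

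$$
|y_k|\le Q_{\max},\qquad
\varepsilon_k=y_k-\mathbb E[y_k\,|\,\mathcal G_{k-1}],\qquad
|\varepsilon_k|\le2Q_{\max}. \tag{1}
$$

The concentration bounds use nothing else about the decision process.

### 3.3 Concentration Bounds via a Scalar Martingale

Our only tool is the textbook inequality of Hoeffding (1963) and Azuma (1967), which the original proof also uses. Appendix A recalls its short proof.

**Lemma 3.1 (Hoeffding–Azuma).** *Let $X_1,\dots,X_m$ be real random variables adapted to a filtration $(\mathcal G_k)$, with $|X_k|\le c_k$ for constants $c_k$. Put $D_k=X_k-\mathbb E[X_k|\mathcal G_{k-1}]$. If $c>0$ and $\sum_kc_k^2\le mc^2$, then for every $\delta\in(0,1)$,*

$$
\mathbb P\left[\Big|\frac1m\sum_{k=1}^mD_k\Big|\ge c\sqrt{\frac{2\log(2/\delta)}m}\right]\le\delta .
$$

**Proposition 3.1.** *Under Assumption 3.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$ both*

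$$
|\hat L_K^U(Q^\pi)|<\ell_{\max}\sqrt{\frac{2\log(2/\delta)}n}
\quad\text{and}\quad
|\hat L_K^V(Q^\pi)|<\ell_{\max}\left(\frac{n-1}n\sqrt{\frac{2\log(2/\delta)}n}+\frac1n\right). \tag{2}
$$

*Proof.* Put

$$
T_k=\sum_{i<k}K(x_i,x_k)\,\varepsilon_i,\qquad X_k=\frac{2\,T_k\,y_k}{n-1}.
$$

By (1), $|T_k|\le2(n-1)K_{\max}Q_{\max}$, so $|X_k|\le\ell_{\max}$. Since $K$ is symmetric and $T_k$ is $\mathcal G_{k-1}$-measurable,

$$
\hat L_K^U(Q^\pi)=\frac2{n(n-1)}\sum_{k=1}^nT_k\,\varepsilon_k
=\frac1n\sum_{k=1}^n\big(X_k-\mathbb E[X_k|\mathcal G_{k-1}]\big). \tag{3}
$$

Lemma 3.1 gives the first bound. The second follows because $\hat L_K^V(Q^\pi)-\frac{n-1}n\hat L_K^U(Q^\pi)=n^{-2}\sum_kK(x_k,x_k)\varepsilon_k^2$ has absolute value at most $\ell_{\max}/n$. ∎

The first threshold in (2) is smaller by a factor $\sqrt2$ than the threshold $2\ell_{\max}\sqrt{\log(2/\delta)/n}$ in Theorem A.2 of Feng et al. (2020). In particular, that theorem follows.

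**Remark (Other bounds on the summands).** The i.i.d. statement of Feng et al. (2020) allows any bound $b>0$ on $|\ell_{\pi,Q^\pi}|$ in place of $\ell_{\max}$. For this version, apply Lemma 3.1 to the centered variables $2T_k\varepsilon_k/(n-1)$, which are bounded by $c_k=2b\frac{k-1}{n-1}$. Since

$$
\sum_kc_k^2\le4b^2\sum_k\frac{k-1}{n-1}=2nb^2,
$$

the U-threshold is $2b\sqrt{\log(2/\delta)/n}$, exactly the original one. The diagonal contributes at most $b/n$ to the V-statistic.

For a positive semidefinite kernel, the same weights $T_k$ give a faster rate. The next threshold is the one obtained from Theorem 5.1 of Feng et al. (2021) at $Q^\pi$ with the constant $\ell_{\max}$. The main theorem does not depend on it, and we prove it in Appendix B.

**Proposition 3.2.** *Under Assumption 3.1, if $K$ is positive semidefinite, then for every $\delta\in(0,1)$,*

$$
\mathbb P\left[\hat L_K^V(Q^\pi)\ge\frac{2\ell_{\max}\log(2/\delta)}n\right]\le\delta .
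$$

## 4. Confidence Bounds for Off-Policy Evaluation

We now pass from concentration to coverage. This step is the feasibility argument of Feng et al. (2020).

### 4.1 Variational Confidence Bounds

Draw $x_{1,0},\dots,x_{N,0}$ i.i.d. from $\mu_0\times\pi$ and let $\hat\eta(Q)=\frac1N\sum_iQ(x_{i,0})$. For $\delta\in(0,1)$, the original thresholds are

$$
\lambda_K=2\ell_{\max}\left(\frac{n-1}n\sqrt{\frac{\log(2/\delta)}n}+\frac1n\right),\qquad
\lambda_\eta=Q_{\max}\sqrt{\frac{2\log(2/\delta)}N}.
$$

Given a function class $\mathcal F$, define

$$
\hat\eta^+=\sup_{Q\in\mathcal F}\big\{\hat\eta(Q)+\lambda_\eta\ :\ \hat L_K^V(Q)\le\lambda_K\big\},\qquad
\hat\eta^-=\inf_{Q\in\mathcal F}\big\{\hat\eta(Q)-\lambda_\eta\ :\ \hat L_K^V(Q)\le\lambda_K\big\}.
$$

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and $Q^\pi\in\mathcal F$. Then, on an event of probability at least $1-2\delta$,*

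$$
\hat\eta^-\le\eta^\pi\le\hat\eta^+ .
$$

*Proof.* By Proposition 3.1, $\hat L_K^V(Q^\pi)\le\lambda_K$ except with probability $\delta$. By Lemma 3.1 for the i.i.d. variables $Q^\pi(x_{i,0})$, we have $|\hat\eta(Q^\pi)-\eta^\pi|\le\lambda_\eta$ except with probability $\delta$. When both hold, $Q^\pi$ is feasible in both problems, and

$$
\hat\eta^-\le\hat\eta(Q^\pi)-\lambda_\eta\le\eta^\pi\le\hat\eta(Q^\pi)+\lambda_\eta\le\hat\eta^+ .\qquad∎
$$

**Remark (Other estimators and thresholds).** The last step applies to any estimators $\hat L_K,\hat\eta$ and any thresholds for which the two events each have probability at least $1-\delta$. The upper bound needs only the side $\eta^\pi\le\hat\eta(Q^\pi)+\lambda_\eta$ of the second event. This is the general form of the original Proposition 4.1. In particular, one may use either statistic with its threshold in (2), or the threshold of Proposition 3.2.

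### 4.2 Post-hoc Bounds and Average Reward

The two extensions of the guarantee in Feng et al. (2020) follow from the same proof.

**Post-hoc Bounds** Let $\hat Q$ be an existing estimate with $Q^\pi-\hat Q\in\mathcal F$. Theorem 4.1 applies to the class $\hat Q+\mathcal F$. The two events in its proof do not involve the class, so $\hat Q$ may depend on the data.

**Average Reward** Let $\gamma=1$. Suppose that the average reward $\eta^\pi$ and the adjusted value function $Q^\pi$ satisfy

$$
Q^\pi(x)+\eta^\pi=r(x)+\mathbb E[Q^\pi(s',a')\,|\,x],\qquad |Q^\pi|\le B .
$$

The residual is now $\varepsilon_k=y_k-Q^\pi(x_k)-\eta^\pi$, so (1) holds with $B+r_{\max}$ in place of $Q_{\max}$. Proposition 3.1 therefore holds with $\ell_{\max}=4K_{\max}(B+r_{\max})^2$, the original constant for this case. With probability at least $1-\delta$, the pair $(Q^\pi,\eta^\pi)$ satisfies the loss constraint. If $Q^\pi\in\mathcal F$, the infimum and supremum of $\eta$ over the feasible pairs $(Q,\eta)$ then enclose $\eta^\pi$.

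## 5. Conclusion

Identity (3) reduces the confidence guarantee for kernel Bellman statistics to two applications of the scalar Hoeffding–Azuma inequality. Because the data are never reordered, one proof covers independent samples, conditionally independent samples and trajectories.

# Appendix

## A. Proof of the Scalar Inequality

This is the standard proof of Lemma 3.1. Under the conditional law of $X_k$ given $\mathcal G_{k-1}$, let $\psi(\theta)=\log\mathbb E\,e^{\theta D_k}$. Then $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\theta)$ is the variance of $X_k$ under the law reweighted by $e^{\theta D_k-\psi(\theta)}$. That law is supported in $[-c_k,c_k]$, so $\psi''\le c_k^2$. Hence

$$
\mathbb E[e^{\theta D_k}\,|\,\mathcal G_{k-1}]\le e^{\theta^2c_k^2/2}. \tag{4}
$$

Since the argument is conditional, $\theta$ may be any bounded $\mathcal G_{k-1}$-measurable variable.

For constant $\theta$, successive conditioning gives $\mathbb E\exp(\theta\sum_kD_k)\le\exp(\theta^2mc^2/2)$. Markov's inequality with $\theta=\pm t/c^2$ yields

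$$
\mathbb P\Big[\big|\textstyle\sum_kD_k\big|\ge mt\Big]\le2\exp\big(-mt^2/(2c^2)\big).
$$

Take $t=c\sqrt{2\log(2/\delta)/m}$. ∎

## B. Proof of the Faster Rate

We prove Proposition 3.2. Rescale $K$ so that $\ell_{\max}=4K_{\max}Q_{\max}^2=1$. Let $W_k=\sum_{i,j\le k}\varepsilon_iK(x_i,x_j)\varepsilon_j\ge0$, so that $W_0=0$, $W_n=n^2\hat L_K^V(Q^\pi)$, and

$$
W_k=W_{k-1}+2T_k\varepsilon_k+K(x_k,x_k)\varepsilon_k^2 .
$$

By positive semidefiniteness, the right side stays nonnegative when $\varepsilon_k$ is replaced by any real number. Therefore $T_k^2\le K_{\max}W_{k-1}$. Also, the last term is at most $1$ by (1).

For $a>0$, apply (4) to the variable $y_k$ with $\theta=2aT_k$:

$$
\mathbb E[e^{aW_k}\,|\,\mathcal G_{k-1}]
\le\exp\big(a+aW_{k-1}+2a^2T_k^2Q_{\max}^2\big)
\le\exp\big(a+(a+a^2/2)W_{k-1}\big).
$$

Choose $a_k=2/(3n+k)$ for $0\le k\le n$. Since $\frac1u+\frac1{u^2}\le\frac1{u-1}$ for $u>1$, we have $a_k+a_k^2/2\le a_{k-1}$. Thus

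$$
\mathbb E\,e^{a_kW_k}\le e^{a_k}\,\mathbb E\,e^{a_{k-1}W_{k-1}} .
$$

Now $a_n=1/(2n)$ and $a_1+\dots+a_n\le2/3$, so iteration gives $\mathbb E\,e^{W_n/(2n)}\le e^{2/3}<2$. By Markov's inequality, $\mathbb P[W_n\ge2n\log(2/\delta)]\le\delta$. Dividing by $n^2$ and undoing the rescaling completes the proof. ∎
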